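# Expectile depth: Exact order of the sampling error and an optimal algorithm for bivariate regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample expectile depth and the sample expectile regions are known to be strongly consistent. We determine the order of their errors for every dimension $d$, every sample size $n$ and every integrable distribution not concentrated on a hyperplane. In each $L_q$ norm, and up to absolute constants, the uniform error of the depth is the sum of two errors of the sample mean: its error in the zonoid norm, truncated at one, and its largest expected relative error along a single direction. A similar equivalence holds for the Hausdorff error of the regions, weighted by the squared level. Necessary and sufficient conditions follow for consistency in growing dimension and for almost sure rates. We also show that a bivariate region has at most $2n$ edges, and we lower the cost of computing it from $O(n^2\log n)$ to $O(n\log n)$, which is optimal for algebraic computation trees. In any fixed dimension $d\ge2$, the facets of a full-dimensional region take $O(n^{d-1}\log n)$ operations and the depth of a point takes $O(n)$.

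*AMS subject classifications:* 62H05, 60D05, 60E15, 68U05

*Keywords:* Algorithm, Data depth, Depth region, Expectile, Rate of convergence

## 1. Introduction

The expectiles of Newey and Powell [18] are an asymmetric version of the mean. Eilers [9] and Giorgi and McNeil [10] applied them to all univariate projections of a random vector and obtained a nested family of convex sets, the expectile regions. These sets and their depth function were studied systematically by Cascos and Ochoa [5] and by Daouia and Paindaveine [6].

Cascos and Ochoa proved that the sample depth converges uniformly almost surely [5, Prop. 6], and that the sample regions converge in the Hausdorff metric, uniformly over compact sets of levels in $(0,1/2)$ [5, Prop. 3]. Analogous statements for M-depths are in [6, Ths. 4.5 and 4.7]. These results are qualitative and concern a fixed distribution. Limit laws for univariate expectiles were obtained by Holzmann and Klar [12]. Concentration bounds are available for the halfspace regions, see Brunel [4], and for the zonoid regions, see Molchanov and Turin [16]. We know of no finite-sample bounds, upper or lower, for the uniform errors of the multivariate expectile depth and regions.

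On the computational side, the algorithms of [5] are bivariate and cost $O(n^2\log n)$ for a region and $O(n\log n)$ for a depth. Hamel and Ha [11] single out the computation of regions in higher dimensions as a challenge and propose general polyhedral projection methods for it.

Our main result is the following. Let $X$ be integrable, with mean $\mu$, and not concentrated on a hyperplane. Let $\bar X_n$ be the sample mean. Then, with absolute constants,

$$
\mathrm E\sup_{y}|\mathrm{ED}_n(y)-\mathrm{ED}(y;X)|\;\asymp\;\mathrm E\min\Big\{1,\sup_{u\ne0}\frac{|\langle \bar X_n-\mu,u\rangle|}{\mathrm E|\langle X-\mu,u\rangle|}\Big\}+\sup_{u\neq0}\frac{\mathrm E|\langle \bar X_n-\mu,u\rangle|}{\mathrm E|\langle X-\mu,u\rangle|}.
$$

Thus the error of the whole depth function can be read off the sample mean, distribution by distribution.

In detail, we obtain: (i) this equivalence for all moments, with a comparison of tails, and a counterpart for the regions; (ii) a lower bound of order $\min\{1,\sqrt{d/n}\}$ valid for all such distributions, and the exact order under bounded $L_2$–$L_1$ ratios and for two families of stable laws; (iii) the exact moment conditions for almost sure rates; (iv) a description of the facets of the sample regions, with faster algorithms for regions and depths.

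Section 2 fixes the notation. Section 3 treats the regions and Section 4 the depth, and Section 5 contains concluding remarks. The algorithms are given in Appendix A and the proofs in Appendix B.

## 2. Expectiles and notation

For $0<\alpha\le1/2$ let
$$\psi_\alpha(s)=(1-\alpha)s_+-\alpha s_-=\tfrac12\big(s+(1-2\alpha)|s|\big).$$
If $\xi$ is integrable, the map $t\mapsto \mathrm E\psi_\alpha(\xi-t)$ decreases with slope at most $-\alpha$, and its zero is the expectile $e_{1-\alpha}(\xi)$. Hence

$$
t-e_{1-\alpha}(\xi)\quad\text{and}\quad t-\mathrm E\xi-(1-2\alpha)\mathrm E|\xi-t|\quad\text{have the same sign.}\tag{1}
$$

The expectile region $\mathrm{ED}^\alpha(X)$ of an integrable random vector $X$ with mean $\mu$ is the compact convex set with support function $u\mapsto e_{1-\alpha}(\langle X,u\rangle)$, see [5, Eq. (12)]. The depth is $\mathrm{ED}(y;X)=\sup\{\alpha\in(0,1/2]:y\in \mathrm{ED}^\alpha(X)\}$, with $\sup\emptyset=0$. From (1) we recover the formulas of [5, Prop. 5] and [6, Eq. (4.2)],

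$$
\mathrm{ED}(y;X)=\frac12-\frac12\sup_u\frac{\langle y-\mu,u\rangle}{\mathrm E|\langle X-y,u\rangle|}=\inf_u\frac{\mathrm E\langle X-y,u\rangle_+}{\mathrm E|\langle X-y,u\rangle|},\tag{2}
$$

where $0/0$ means $0$ in the supremum and $1/2$ in the infimum.

Throughout, $X$ is an integrable random vector in $\mathbb R^d$ that is **not concentrated on a hyperplane**. Otherwise one works in the affine hull of its support. Its law is $P$, and $P_n$ is the empirical measure of independent copies $X_1,\dots,X_n$. The regions and depth of $P_n$, or of a given dataset, are $\mathrm{ED}_n^\alpha$ and $\mathrm{ED}_n$.

We write $|x|$ for the Euclidean norm and $\|\xi\|_q=(\mathrm E|\xi|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, and $A\asymp B$ means $cB\le A\le CB$. Given a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$, put

$$
M_n=\|\bar X_n-\mu\|,\qquad \beta_n=\max_{\|u\|_*\le1}\mathrm E|\langle \bar X_n-\mu,u\rangle|\le \mathrm EM_n .\tag{3}
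$$

The *zonoid norm* $\|\cdot\|_X$ is the norm whose dual is $\|u\|_*=\mathrm E|\langle X-\mu,u\rangle|$.

## 3. Sample expectile regions

### 3.1. The Hausdorff error

Fix a norm on $\mathbb R^d$, let $d_H$ be the associated Hausdorff distance, and define
$$H_n=\sup_{0<\alpha\le1/2}4\alpha^2\,d_H\big(\mathrm{ED}_n^\alpha,\mathrm{ED}^\alpha(X)\big).$$

**Theorem 1.** *For every $X$ as in Section 2, every norm and every $n$, we have $H_n\ge M_n$ and*
$$\Pr\big(H_n>C(s+\beta_n)\big)\le C\Pr(M_n>s),\qquad s>0.$$
*Consequently $\|H_n\|_q\asymp\|M_n\|_q$ for all $1\le q<\infty$, with constants independent of $q$.*

The proof is in Appendix B.2.

### 3.2. Facets and computation

Let $d\geq2$ and $0<\alpha<1/2$, and let $x_1,\dots,x_n$ be data not contained in a hyperplane. Ties and other degeneracies are allowed. Centre the data so that $\bar x=0$, and set

$$
f_i(u)=1-\langle x_i,u\rangle,\qquad F=\sum_{i=1}^n|f_i|,\qquad \rho=\frac n{1-2\alpha}.
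$$

By (1) with $t=1$, the polar set of $\mathrm{ED}_n^\alpha$ is

$$
Q=\{u: F(u)\le\rho\}.\tag{4}
$$

This is a level set of a least absolute deviations criterion, which is the source of all our computational results.

Call an affine subspace *free* if it has dimension $d-2$, is spanned by data points and is disjoint from $\mathrm{ED}_n^\alpha$. In the plane, the free subspaces are the data points outside the region.

**Proposition 1.** *Under the assumptions of this subsection:*

*(i) Each free subspace lies in exactly two supporting hyperplanes of $\mathrm{ED}_n^\alpha$, and these hyperplanes are precisely those spanned by the facets. In particular, there are at most $2\binom n{d-1}$ facets.*

*(ii) For every $\alpha$ and $n\ge d+1$, some datasets produce at least $\frac2d\lfloor n/(d+1)\rfloor^{d-1}$ facets. For $d=2$, some produce exactly $2n$ edges.*

The proof is in Appendix B.3. Running times below refer to exact real arithmetic at unit cost.

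**Theorem 2.** *Fix $d\ge2$. For $0<\alpha<1/2$ and data not contained in a hyperplane, the facet hyperplanes of $\mathrm{ED}_n^\alpha$ can be listed deterministically in $O(n^{d-1}\log n)$ operations. For $d=2$, the extreme points are obtained in cyclic order in $O(n\log n)$ operations and $O(n)$ memory. For each $\alpha$, any algebraic computation tree that finds them needs $\Omega(n\log n)$ operations in the worst case.*

The algorithm is in Appendix A and the proof is completed in Appendix B.4.

## 4. Sample expectile depth

In this section $M_n$ and $\beta_n$ refer to the zonoid norm, and
$$\Delta_n=\sup_{y\in\mathbb R^d}|\mathrm{ED}_n(y)-\mathrm{ED}(y;X)|.$$
All three quantities are invariant under invertible affine maps.

**Theorem 3.** *For every $X$ as in Section 2 and every $n$:*

*(i) $\Delta_n\ge\frac14\min\{1,M_n\}$ for every sample;*

*(ii) $\mathrm E\Delta_n\ge\beta_n/36$;*

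*(iii) $\Pr\big(\Delta_n>C(s+\beta_n)\big)\le C\Pr(M_n>s)$ for all $s>0$.*

*Consequently, for all $1\le q<\infty$ and with constants independent of $q$,*
$$\|\Delta_n\|_q\asymp\|\min\{1,M_n\}\|_q+\beta_n.\tag{5}$$

The proof is in Appendix B.5. Since the constants are absolute, the distribution and the dimension may vary with $n$. Along any such sequence, $\Delta_n\to0$ in probability *if and only if* $M_n\to0$ in probability and $\beta_n\to0$.

**Remark 1.** Neither term in (5) can be dropped. For a normal vector, $\beta_n=n^{-1/2}$, whereas the first term has order $\min\{1,\sqrt{d/n}\}$ when $q=1$. If instead $X=\pm1$ with probability $\delta/2$ each and $X=0$ otherwise, then $\mathrm E\min\{1,M_n\}\le n\delta$ while $\beta_n\ge(1-\delta)^{n-1}$.

### 4.1. Rates of convergence

Let $\kappa_p=\sup_{u\ne0}\|\langle X-\mu,u\rangle\|_p/\|\langle X-\mu,u\rangle\|_1$.

**Proposition 2.** *Let $X$ be as in Section 2.*

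*(i) $\mathrm E\Delta_n\ge c\min\{1,\sqrt{d/n}\}$.*

*(ii) If $1<p\le2$ and $\kappa_p<\infty$, then $\mathrm E\Delta_n\le C\kappa_p\,d^{1/p}n^{1/p-1}$.*

*(iii) Let $1<\gamma<2$. Up to constants depending only on $\gamma$, $\mathrm E\Delta_n$ equals $\min\{1,d^{1/\gamma}n^{1/\gamma-1}\}$ if the coordinates of $X$ are independent and symmetric $\gamma$-stable. It equals $\min\{1,d^{1/2}n^{1/\gamma-1}\}$ if $X$ is rotation invariant and $\gamma$-stable.*

The proof is in Appendix B.6. When $\kappa_2$ is bounded, the order is therefore exactly $\min\{1,\sqrt{d/n}\}$.

For $1<p<2$ and bounded $\kappa_p$, part (ii) gives consistency if $n/d^{1/(p-1)}\to\infty$. No smaller power of $d$ suffices, as (iii) shows with $\gamma$ slightly above $p$. The two laws in (iii) have the same projections up to scale, so the tails of the projections alone do not determine the rate. The scale $d^{1/\gamma}n^{1/\gamma-1}$ also occurs, with a logarithmic factor, in the work of Li et al. [15] on $\ell_1$ norms of matrices with power-law entries.

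**Proposition 3.** *Fix $X$ as in Section 2, and let $T_n$ be $\Delta_n$, or $H_n$ for any fixed norm.*

*(i) For $1\le p<2$, $n^{1-1/p}T_n\to0$ a.s. if and only if $\mathrm E|X|^p<\infty$.*

*(ii) $\limsup_n\sqrt{n/\log\log n}\;T_n<\infty$ a.s. if and only if $\mathrm E|X|^2<\infty$.*

The proof is in Appendix B.7. The case $p=1$ contains Propositions 3 and 6 of [5].

### 4.2. Computation of the depth

Take centred data and $F$ as in Section 3.2. The depth of the origin is $1/2$. For $y\ne0$, normalizing $\langle y,u\rangle=1$ in (2) gives
$$\mathrm{ED}_n(y)=\frac12-\frac n2\Big(\min_{\langle y,u\rangle=1}F(u)\Big)^{-1}.$$
The minimum is a least absolute deviations problem in $d-1$ unknowns. Zemel [20] showed that such problems, with $n$ terms and a fixed number of unknowns, are solvable in $O(n)$ operations. The depth therefore costs $O(n)$ in every fixed dimension. For $d=2$ it reduces to one weighted median.

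## 5. Highlights and conclusions

For integrable distributions, the uniform errors of the sample expectile depth and regions are governed by the sample mean, with no loss depending on the dimension. The regions are polar to level sets of a least absolute deviations criterion, which explains why they have few facets and can be computed quickly.

We have not optimized the constants, and we do not claim that the weight $\alpha^2$ in Theorem 1 is the best possible. The running times are theoretical bounds, and we report no implementation. For $d\ge3$, a factor $\log n$ separates the cost in Theorem 2 from the worst-case size of the output.

## Appendix A. Algorithms

### A.1. Algorithm for tracing a planar level set

We walk through an arrangement of lines with the help of a dynamic convex hull, as Edelsbrunner and Welzl [8] did for $k$-levels. Here convexity limits the walk to $3n$ iterations. Let $J$ be the counterclockwise rotation by $\pi/2$.

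- *Input:* Affine functions $f_1,\dots,f_n$ on $\mathbb R^2$ and a number $\rho$ such that $L=\{F\le\rho\}$ is bounded, where $F=\sum|f_i|$, together with a point $o$ such that $F(o)<\rho$.
- *Output:* The vertices of $L$ in counterclockwise order.

**Step 1.** Find $z$ with $F(z)=\rho$ on a ray from $o$, by sorting the breakpoints of $F$ along the ray. Choose signs $\sigma_i=\pm1$ with $\sigma_if_i(z)\ge0$. Set $g=g_0=\sum\sigma_i\nabla f_i$.

**Step 2.** Set $v=Jg$. Among the indices $j$ with $\sigma_j\langle\nabla f_j,v\rangle<0$, find one that minimizes
$$\tau_j=\frac{\sigma_jf_j(z)}{-\sigma_j\langle\nabla f_j,v\rangle}.$$

**Step 3.** Update $z\leftarrow z+\tau_jv$, then $g\leftarrow g-2\sigma_j\nabla f_j$, then $\sigma_j\leftarrow-\sigma_j$. Record $z$.

**Step 4.** If $\langle g,Jg_0\rangle$ has just changed from negative to nonnegative, return the recorded points without repetitions. Otherwise go to Step 2.

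*Correctness.* Write $F_\sigma=\sum\sigma_if_i$, so that $F_\sigma\le F$ and $g=\nabla F_\sigma$. The steps preserve the conditions that $\sigma_if_i(z)\ge0$ for all $i$ and $F_\sigma(z)=\rho$. Hence $z\in L$, and $z$ maximizes $\langle g,\cdot\rangle$ over $L$. Also $g\neq0$, because $F_\sigma(o)<\rho$. Step 2 always has a candidate, since otherwise $L$ would contain a ray.

The new gradient $g'$ satisfies $\langle g',Jg\rangle>0$. So $g$ turns counterclockwise by an angle in $(0,\pi)$ at each iteration, and Step 4 stops the walk once a full turn is completed. The recorded point maximizes both $\langle g,\cdot\rangle$ and $\langle g',\cdot\rangle$. It is thus the vertex of $L$ that is extreme in all directions between $g$ and $g'$. These directions cover the circle, so all vertices are found, in order.

*Complexity.*

(i) Successive flips of $\sigma_j$ occur at alternating strict signs of $\langle\nabla f_j,Jg\rangle/|g|$. This is a sinusoid in the angle of $g$, and the angle increases within a half-open interval of length $2\pi$. Each index is therefore flipped at most three times, and there are at most $3n$ iterations.

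(ii) We use the structure of Brodal and Jacob [3, Th. 1 of the full version], which also covers degenerate input. It stores at most $n$ planar points in $O(n)$ memory. Insertions and deletions take amortized $O(\log n)$ time, and extreme point and tangent queries on the convex hull take $O(\log n)$ time.

(iii) Constant $f_j$ are never candidates in Step 2. The nonconstant $f_j$ that vanish at $z$ form a *pool*, kept in a balanced search tree ordered by the direction of $\sigma_j\nabla f_j$. If the pool contains a candidate, one is found in $O(\log n)$ time, and it is a minimizer because $\tau_j=0$.

(iv) Rescale every other nonconstant $\sigma_jf_j$ by a positive factor, so that the first nonzero coordinate of its gradient is $\pm1$. This does not change $\tau_j$. The coefficient triples now lie in four planes, and we store them in four structures as in (ii), merging coincident points.

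On each plane, the numerator $N$ and the denominator $D$ of $\tau_j$ are affine functions of the stored point, and $N>0$ on the hull. We must maximize $D/N$. If $(D,N)$ is a coordinate system, its origin lies outside the hull, and the maximum is attained at one of the two tangent points from it. Otherwise $D/N$ is a monotone function of one linear form on the hull, and two extreme point queries suffice.

(v) Whenever $z$ moves, return the pool to the four structures. Then build the new pool by extracting minimizers of $N$ as long as the minimum is zero. After its starting position, $z$ visits each vertex once, except that the first may be revisited. A line contains at most two vertices, so there are $O(n)$ transfers in all.

The total cost is $O(n\log n)$ operations and $O(n)$ memory.

### A.2. Algorithm for the facets of an expectile region

- *Input:* Data in $\mathbb R^d$, $d\geq 2$, not contained in a hyperplane, and a level $0<\alpha<1/2$.
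- *Output:* The vectors $z$ such that $\{x:\langle x-\bar x,z\rangle=1\}$ is a facet hyperplane of $\mathrm{ED}_n^\alpha$.

**Step 1.** Centre the data and form $f_i$, $F$ and $\rho$ as in Section 3.2.

**Step 2.** For each set $I$ of $d-2$ indices with linearly independent $x_i$, minimize $F$ on the plane $\Pi_I=\{f_i=0,\ i\in I\}$ by the method of [20]. For $d=2$ there is a single plane, and the origin is a minimizer.

**Step 3.** Whenever the minimum is less than $\rho$, run Algorithm A.1 on $\Pi_I$, with the minimizer as $o$.

**Step 4.** Return the vertices found. If $d>2$, remove duplicates by sorting.

## Appendix B. Mathematical proofs

In the probabilistic proofs we assume $\mu=0$, and $\varepsilon_1,\dots,\varepsilon_n$ are independent symmetric signs, independent of the sample.

### B.1. A comparison of tails

We use three known results.

**(a) Contraction** [13, Ths. 4.4 and 4.12]. If $|a_i|\le|b_i|$ for all $i$, then $\mathrm E|\sum\varepsilon_ia_i|\le \mathrm E|\sum\varepsilon_ib_i|$. If $T\subset\mathbb R^n$ is bounded, $\phi$ is 1-Lipschitz with $\phi(0)=0$, and $q\ge1$, then
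$$\Big\|\sup_{t\in T}\Big|\sum\varepsilon_i\phi(t_i)\Big|\Big\|_q\le2\Big\|\sup_{t\in T}\Big|\sum\varepsilon_it_i\Big|\Big\|_q.$$

**(b) Hypercontractivity** [7, Ch. 3]. If $W=\|\sum\varepsilon_iw_i\|$ for fixed vectors $w_i$ in a normed space, then $\|W\|_r\le\sqrt{(r-1)/(q-1)}\,\|W\|_q$ for $1<q<r<\infty$.

**(c) Montgomery-Smith's inequalities** [17]. For the partial sums $S_j$ of i.i.d. vectors in a separable Banach space and $j\le n$,
$$\Pr(\|S_j\|>10s)\le3\Pr(\|S_n\|>s),\qquad \Pr\big(\max_{j\le n}\|S_j\|>30s\big)\le9\Pr(\|S_n\|>s).$$

The passage from moments to tails in the next lemma is an argument of Asmar and Montgomery-Smith [1].

**Lemma 1.** *Let $W$ be as in (b), and let $V\ge0$ satisfy $\|V\|_q\le2\|W\|_q$ for all $q\ge2$. Then $\Pr(V>16s)\le16\Pr(W>s)$ for all $s>0$.*

*Proof.* We may assume $W\not\equiv0$. For $q\ge2$, (b) gives $\|W\|_{2q}\le\sqrt3\|W\|_q$. The Paley–Zygmund inequality applied to $W^q$ then yields
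$$\Pr\big(W>\|W\|_q/2\big)\ge(1-2^{-q})^2\,3^{-q}\ge4^{-q}.\tag{6}$$
If $\|W\|_2\ge2s$, then $16\Pr(W>s)\ge1$. If $\|W\|_q\le2s$ for all $q$, then $V\le4s$ a.s. In the remaining case, $\|W\|_q=2s$ for some $q>2$. Markov's inequality and (6) then give $\Pr(V>16s)\le4^{-q}\le\Pr(W>s)$. □

Now fix a norm with $\max_{\|u\|_*\le1}\mathrm E|\langle X,u\rangle|=1$, a condition that the zonoid norm satisfies. Define
$$\mathcal F=\{(\langle\cdot,u\rangle-t)_+:\|u\|_*\le1,\ |t|\le1\},\qquad \Gamma_n=\sup_{f\in\mathcal F}|(P_n-P)f|.$$
By homogeneity and symmetry, for all $u$ and $t$,
$$|(P_n-P)(\langle\cdot,u\rangle-t)_\pm|\le\Gamma_n\max\{\|u\|_*,|t|\}.\tag{7}$$

**Lemma 2.** *$\Pr\big(\Gamma_n>C(s+\beta_n)\big)\le C\Pr(M_n>s)$ for all $s>0$.*

*Proof.* Primes denote an independent copy of the sample. Let $\xi_i=\langle X_i,u\rangle$ and let $\phi$ be 1-Lipschitz. Jensen's inequality, symmetry and (a) give
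$$
\begin{aligned}
\mathrm E|(P_n-P)\phi(\langle\cdot,u\rangle)|&\le \mathrm E\Big|\frac1n\sum\varepsilon_i\big(\phi(\xi_i)-\phi(\xi_i')\big)\Big|\\
&\le \mathrm E\Big|\frac1n\sum\varepsilon_i(\xi_i-\xi_i')\Big|\le2\beta_n\|u\|_*.
\end{aligned}\tag{8}
$$
Put
$$R=\Big\|\frac1n\sum\varepsilon_iX_i\Big\|,\qquad \bar\varepsilon=\frac1n\sum\varepsilon_i,\qquad V=\sup_{f\in\mathcal F}\Big|\frac1n\sum\varepsilon_if(X_i)\Big|.$$
Given the signs, $\sum\varepsilon_iX_i$ is a difference of two sums of at most $n$ copies of $X$. So (c) yields
$$\Pr(R>20s)\le6\Pr(M_n>s).\tag{9}$$

By (8), each $f\in\mathcal F$ satisfies $|(P_n'-P)f|\le4\beta_n$ with probability at least $1/2$. Conditioning on the first sample, we obtain
$$\Pr(\Gamma_n>2s+4\beta_n)\le2\Pr\Big(\sup_{\mathcal F}|(P_n-P_n')f|>2s\Big)\le4\Pr(V>s).\tag{10}$$

Given the sample, $R+|\bar\varepsilon|$ is the supremum of $|\frac1n\sum\varepsilon_i(\langle X_i,u\rangle-t)|$ over $\|u\|_*\le1$ and $|t|\le1$. It has the form of $W$ in (b). Applying (a) and Lemma 1 conditionally, and then integrating, gives
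$$\Pr(V>16s)\le16\Pr(R+|\bar\varepsilon|>s).\tag{11}$$

To remove $\bar\varepsilon$, we claim that
$$\Pr(|\bar\varepsilon|>16s+8\beta_n)\le32\Pr(R>s).\tag{12}$$
This is trivial if $\beta_n>1/8$. Otherwise choose $u$ with $\|u\|_*=1$ and $\mathrm E|\xi_1|=1$. By (8), the event $A=\{\frac1n\sum|\xi_i|\ge1/2\}$ has probability at least $1/2$.

Given the sample, each sum $\frac1n\sum_i\varepsilon_i|\xi_{i+k}|$, with indices taken modulo $n$, has the law of $\frac1n\sum\varepsilon_i\xi_i$. Its $L_q$ norm is therefore at most $\|R\|_q$. Averaging over $k$ shows that, on $A$, the conditional norms satisfy $\|\bar\varepsilon\|_q\le2\|R\|_q$. Apply Lemma 1 and integrate over $A$, which is independent of $\bar\varepsilon$. This proves (12).

By (12), $\Pr(R+|\bar\varepsilon|>17s+8\beta_n)\le33\Pr(R>s)$. Together with (10) and (11), this gives
$$\Pr(\Gamma_n>544s+260\beta_n)\le2112\Pr(R>s),$$
and (9) concludes the proof. □

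### B.2. Proof of Theorem 1

At level $1/2$ the regions are $\{\bar X_n\}$ and $\{0\}$, so $H_n\ge M_n$. Rescaling the norm multiplies $H_n$, $M_n$ and $\beta_n$ by the same factor, so we may normalize it as in B.1.

Let $\|u\|_*=1$ and $\xi=\langle X,u\rangle$. Let $e\ge0$ and $e_n$ be the population and sample $(1-\alpha)$-expectiles of $\xi$. The equation $\mathrm E\psi_\alpha(\xi-e)=0$ reads $\alpha e=(1-2\alpha)\mathrm E(\xi-e)_+$. Since $\mathrm E\xi_+\le1/2$, we get $\max\{1,e\}\le1/(2\alpha)$. The slope bound of Section 2 and (7) give
$$\alpha|e_n-e|\le|P_n\psi_\alpha(\xi-e)|=|(P_n-P)\psi_\alpha(\xi-e)|\le\frac{\Gamma_n}{2\alpha}.$$
The Hausdorff distance is the maximum of $|e_n-e|$ over these $u$. Hence
$$H_n\le2\Gamma_n,\tag{13}$$
and Lemma 2 proves the tail bound. Integrating it gives $\|(H_n/C-\beta_n)_+\|_q\le C^{1/q}\|M_n\|_q$. Finally, $\beta_n\le\|M_n\|_q$ by (3). □

### B.3. Proof of Proposition 1

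(i) Write $K=\mathrm{ED}_n^\alpha$. The centred data span $\mathbb R^d$ and $F(0)=n<\rho$. So $Q$ is a polytope whose interior $\{F<\rho\}$ contains $0$, and $K$ is its polar. For $z\neq0$, the hyperplane $\{\langle\cdot,z\rangle=1\}$ misses $K$ if and only if $z\in\operatorname{int}Q$. It supports $K$ if and only if $z\in\partial Q$, and it is a facet hyperplane if and only if $z$ is a vertex of $Q$.

For $d-1$ linearly independent data points indexed by $I$, let $\ell_I$ be the line $\{f_i=0,\ i\in I\}$. It parametrizes the hyperplanes that contain these points and avoid the origin. A free subspace avoids the origin and, by separation, lies in a hyperplane missing $K$. Thus the free subspaces correspond to the lines $\ell_I$ that meet $\operatorname{int}Q$. It remains to show that the vertices of $Q$ are exactly the endpoints of the chords $\ell_I\cap Q$ of these lines.

We first prove the following fact.

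$(\ast)$ *If $\Lambda=\{f_i=0,\ i\in I\}$ for any index set $I$, and $z$ is an extreme point of $\Lambda\cap Q$ with $F(z)=\rho$, then $z$ is a vertex of $Q$.*

Suppose that $z$ is the midpoint of a segment in $Q$. The convex function $F$ is then constant on the segment, so every $|f_i|$ is affine on it. For $i\in I$, the function $|f_i|$ is nonnegative and vanishes at the midpoint, so it vanishes on the whole segment. The segment therefore lies in $\Lambda\cap Q$ and reduces to a point. This proves $(\ast)$, which covers the endpoints of the chords.

Conversely, let $z$ be a vertex of $Q$. Choose signs $\sigma_i$ such that all $\sigma_if_i$ are nonnegative on a short segment from $z$ towards $0$. On the polytope
$$Q_\sigma=\{\sigma_if_i\ge0\text{ for all }i,\ F_\sigma\le\rho\}\subseteq Q,\qquad F_\sigma=\sum\sigma_if_i,$$
we have $F=F_\sigma$. The point $z$ is a vertex of $Q_\sigma$ and does not minimize $F_\sigma$ there. Hence $F_\sigma$ decreases strictly along some edge leaving $z$. The constraints active in the relative interior of this edge have rank $d-1$, and all are of the form $f_i=0$. So the edge lies on a line $\ell_I$ that meets $\operatorname{int}Q$, and $z$ is an endpoint of its chord.

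(ii) The expectiles of a nonconstant sample are smaller than its maximum. Place at least $\lfloor n/(d+1)\rfloor$ points at each vertex of a simplex. Then $K$ lies in the interior of the simplex, and it misses the affine hull of any $d-1$ vertices.

Perturb the data slightly into general position. Expectiles depend continuously on the data, so any choice of one point from each of the first $d-1$ groups still spans a free subspace. Each such subspace gives two facets. A facet hyperplane contains at most $d$ data points, hence at most $d$ of these subspaces. The first bound follows.

For $d=2$ take $x_i=(t_i,t_i^2)$ with distinct $t_i$. Each $x_i$ is the unique maximizer of a linear form among the data, so it is free. The resulting $2n$ supporting lines are distinct unless a line through two data points $x_i,x_j$ supports $K$. In that case the expectile equation gives
$$\sum_kw_k(t_k-t_i)(t_k-t_j)=0\quad\text{for some }w\in\{\alpha,1-\alpha\}^n.$$
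These are finitely many polynomial equations in $t$, each nontrivial because $n\ge3$. A generic $t$ satisfies none of them. □

### B.4. Proof of Theorem 2

By $(\ast)$, every point returned by Algorithm A.2 is a vertex of $Q$. Conversely, by B.3, each vertex of $Q$ lies on a line $\ell_{I'}$ that meets $\operatorname{int}Q$. Removing one index from $I'$ gives a plane processed in Step 3, so the vertex is found.

There are $O(n^{d-2})$ planes, each costing $O(n\log n)$. The final sorting involves $O(n^{d-1})$ points. For $d=2$, consecutive vertices $z,z'$ of $Q$ give the extreme point $x$ of $K$ that solves $\langle x,z\rangle=\langle x,z'\rangle=1$.

For the lower bound, let $\mathcal W$ be the set of $t\in\mathbb R^n$ for which the region of the data $(t_i,t_i^2)$ has exactly $2n$ extreme points. By B.3, $\mathcal W$ is nonempty and avoids all hyperplanes $t_i=t_j$. It is invariant under permutations, so it has at least $n!$ connected components. Ben-Or [2] proved that an algebraic computation tree deciding membership in a subset of $\mathbb R^n$ with $m$ components has depth at least $c\log m-Cn$. An algorithm for the extreme points decides membership in $\mathcal W$, so it needs $\Omega(n\log n)$ operations. □

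### B.5. Proof of Theorem 3

(i) We have $\mathrm{ED}_n(\bar X_n)=1/2$. Choose $u$ with $\|u\|_*=1$ and $\langle\bar X_n,u\rangle=M_n$. Then (2) gives
$$\Delta_n\ge\frac12-\mathrm{ED}(\bar X_n;X)\ge\frac{M_n}{2(1+M_n)}\ge\frac14\min\{1,M_n\}.$$

(ii) Let $\|u\|_*=1$, and put
$$\xi=\langle X,u\rangle,\qquad \bar\xi=\langle\bar X_n,u\rangle,\qquad a=\mathrm E(\xi-1)_+\le\tfrac12,\qquad a_n=P_n(\xi-1)_+.$$
We claim that, for every sample,
$$a-a_n\le10\Delta_n.\tag{14}$$
If $M_n>1$, this follows from (i). So assume $M_n\le1$, whence $|\bar\xi|\le M_n\le4\Delta_n$, and assume also $a_n<a$.

The level $\alpha=a/(1+2a)\in(0,1/4]$ satisfies $e_{1-\alpha}(\xi)=1$. Hence some $y\in\mathrm{ED}^\alpha(X)$ has $\langle y,u\rangle=1$, and $\mathrm{ED}_n(y)\ge\alpha-\Delta_n$. Let
$$L_n=P_n|\xi-1|=1+2a_n-\bar\xi\le2+|\bar\xi|.$$
By (2),
$$a_n\ge(\alpha-\Delta_n)L_n=a-2\alpha(a-a_n)-\alpha\bar\xi-\Delta_nL_n.$$
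Using $\alpha\le1/4$ and $\Delta_n\le1/2$, we get
$$\tfrac12(a-a_n)\le\tfrac34|\bar\xi|+2\Delta_n\le5\Delta_n,$$
which proves (14).

Since $\mathrm Ea_n=a$, the one-sided bound (14) also controls the other side:
$$\mathrm E(a_n-a)_+=\mathrm E(a-a_n)_+\le10\,\mathrm E\Delta_n.$$
Moreover $\bar\xi\le1+a_n\le2+(a_n-a)$, so
$$\bar\xi_+\le2\min\{1,M_n\}+(a_n-a)_+.$$
As $\bar\xi$ is centred, (i) yields $\mathrm E|\bar\xi|=2\mathrm E\bar\xi_+\le36\,\mathrm E\Delta_n$. Now maximize over $u$.

(iii) By Lemma 2, it suffices to prove
$$\Delta_n\le4\Gamma_n.\tag{15}$$
This is clear if $\Gamma_n>1/8$, so assume $\Gamma_n\le1/8$.

Let $f=\langle\cdot,u\rangle-t$ with $u\ne0$. Write $a=Pf_+$ and $b=Pf_-$, and let $a_n,b_n$ be their sample versions. We have $a+b\ge|t|$ and $a+b\ge\|u\|_*-|t|$, so $\max\{\|u\|_*,|t|\}\le2(a+b)$. By (7), both $|a_n-a|$ and $|b_n-b|$ are at most $2\Gamma_n(a+b)$. In particular $a_n+b_n\ge(a+b)/2$, and
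$$\Big|\frac{a_n}{a_n+b_n}-\frac a{a+b}\Big|=\frac{|(a_n-a)b-(b_n-b)a|}{(a_n+b_n)(a+b)}\le4\Gamma_n.$$
Taking $t=\langle y,u\rangle$ and the infimum over $u$ in (2) proves (15).

The lower bound in (5) follows from (i) and (ii). For the upper bound, take $C\ge1$ in (iii) and put $U=(\Delta_n/C-\beta_n)_+\le1$. Then $\Pr(U>s)\le C\Pr(\min\{1,M_n\}>s)$ for all $s>0$, and we integrate. □

### B.6. Proof of Proposition 2

We use a theorem of Lewis [14]. If $1\le p\le2$ and $\mathrm E|X|^p<\infty$, then after an invertible linear change of coordinates
$$\mathrm E\big[|X|^{p-2}XX^\top\big]=I_d,\qquad\text{and hence}\qquad \mathrm E|X|^p=d,\tag{16}$$
where the integrand is zero at $X=0$. Below, $G$ is a standard normal vector independent of everything else, so that $|x|=\sqrt{\pi/2}\,\mathrm E|\langle x,G\rangle|$.

(i) By Theorem 3(ii) we may assume $\beta_n\le1/8$. Take $p=1$ in (16). The Cauchy–Schwarz inequality gives $\|u\|_*\le\sqrt d\,|u|$, so $\|x\|_X\ge|x|/\sqrt d$. Averaging (8) over $u=G$, with $\phi=|\cdot|$, gives
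$$\mathrm E\Big|\frac1n\sum|X_i|-d\Big|\le2\beta_n\sqrt{\pi/2}\;\mathrm E\|G\|_*=2\beta_nd.$$
So $\frac1n\sum|X_i|\ge d/2$ with probability at least $1/2$. On this event, the conditional $L_2$ norm of $|\frac1n\sum\varepsilon_iX_i|$ is at least $d/(2\sqrt n)$.

By (6) with $q=2$, we obtain $\Pr(R>\frac14\sqrt{d/n})\ge1/32$. Then (9) gives $\Pr(M_n>\frac1{80}\sqrt{d/n})\ge1/192$, and Theorem 3(i) applies.

(ii) Under (16),
$$|u|^2=\mathrm E|X|^{p-2}\langle X,u\rangle^2\le|u|^{2-p}\,\mathrm E|\langle X,u\rangle|^p.$$
Thus $|u|\le\kappa_p\|u\|_*$, and so $\|x\|_X\le\kappa_p|x|$. By symmetrization,
$$\mathrm E|\bar X_n|\le\frac2n\,\mathrm E\Big(\sum|X_i|^2\Big)^{1/2}\le\frac2n\big(n\,\mathrm E|X|^p\big)^{1/p}.\tag{17}$$
Finally, $\mathrm E\Delta_n\le C\,\mathrm EM_n$ by (3) and (5).

(iii) By affine invariance, we may assume that each coordinate has characteristic function $e^{-|t|^\gamma}$. Let $m$ be its first absolute moment. In both cases $\bar X_n$ has the law of $n^{1/\gamma-1}X$, so $\beta_n=n^{1/\gamma-1}$. By (5), it suffices to show that $\|X\|_X$ has order $d^{1/\gamma}$, respectively $d^{1/2}$. We need this from above in mean, and from below with probability bounded away from zero.

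For independent coordinates, $\|u\|_*=m|u|_{\ell_\gamma}$, so $|x|_{\ell_\infty}\le m\|x\|_X\le|x|$. Each coordinate exceeds $d^{1/\gamma}$ in absolute value with probability at least $c_\gamma/d$. Hence the largest one does so with probability at least $1-e^{-c_\gamma}$. In the other direction,
$$\mathrm E|X|=\sqrt{\pi/2}\,m\,\mathrm E|G|_{\ell_\gamma}\le\sqrt{\pi/2}\,m\,d^{1/\gamma}.$$

In the rotation invariant case, $\|x\|_X=|x|/m$. Moreover $X$ has the law of $\eta G$, where $\eta>0$ is integrable, is independent of $G$, and has a law depending only on $\gamma$. This gives the order $d^{1/2}$. □

### B.7. Proof of Proposition 3

In both cases $T_n\ge\frac14\min\{1,M_n\}$. The moment conditions are therefore necessary, by the converse part of the Marcinkiewicz–Zygmund strong law and by Strassen's converse to the law of the iterated logarithm [19].

For sufficiency, normalize the norm as in B.1. By (13) and (15), it is enough to treat $\Gamma_n$. Let $S_n=n\bar X_n$. Put $b_n=n^{1/p}$ in case (i) and $b_n=\sqrt{n\log\log n}$ in case (ii). For large $n$, the sequence $b_n$ increases and $b_{2n}\le2b_n$. The classical laws give $\limsup\|S_n\|/b_n\le\lambda$ a.s., with $\lambda=0$ in (i) and $\lambda<\infty$ in (ii).

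The blocks $S_{2^{k+1}}-S_{2^k}$ are independent and have the laws of $S_{2^k}$. The second Borel–Cantelli lemma thus yields
$$\sum_k\Pr\big(\|S_{2^k}\|>\delta b_{2^k}\big)<\infty\qquad\text{for every }\delta>3\lambda.$$

Also $n\beta_n\le \mathrm E\|S_n\|=o(b_n)$. In case (ii) this is immediate. In case (i), split $X$ into a bounded centred part and a centred part of small $L_p$ norm, and apply (17) to each, with exponents $2$ and $p$.

Lemma 2 now shows that $\sum_k\Pr(2^k\Gamma_{2^k}>2C\delta b_{2^k})<\infty$. The variable $j\Gamma_j$ is the norm of the $j$th partial sum of i.i.d. continuous functions on the compact set $\{\|u\|_*\le1,\ |t|\le1\}$. By the maximal inequality in (c) and the first Borel–Cantelli lemma,
$$\limsup_n\frac{n\Gamma_n}{b_n}\le120\,C\delta\quad\text{a.s.}$$
Letting $\delta\downarrow3\lambda$ proves both statements. □
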